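\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Robust Analysis of Long Panels:\\ Minimax Estimation with Unrestricted Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chesher, Rosen and Zhang (2024) study panel models in which fixed effects may depend in any way on the time-varying errors. This paper asks how accurately common parameters can then be learned from $n$ units and $T$ periods. In discrete outcome models with serially independent errors, under smoothness and nondegeneracy conditions, any two parameter values within a constant multiple of $T^{-1/2}$ can deliver exactly the same distribution of the data. So no estimator has worst-case error of smaller order, however large $n$ is. Even when the data come from a conventional model with bounded, nondegenerate fixed effects, valid confidence sets cannot shrink faster than $(T\log n)^{-1/2}$. In binary response models the median of unit-by-unit maximum likelihood estimates attains the rate $T^{-1/2}$. This requires i.i.d.\ errors with a known smooth log-concave distribution, regularity conditions on bounded regressors, and a known interval containing a positive share of the fixed effects. The median is asymptotically minimax, constant included, for a single binary regressor in the static model, and for slopes and state dependence when the parameter vector is near zero. In these cases the worst-case width of the sharp identified set is $(2m+o(1))/\sqrt{T}$, where $m$ is a quantile of the supremum of an explicit Gaussian process.
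\end{abstract}

\section{Introduction}

This paper concerns panel models with outcomes $Y$, exogenous variables $Z$, time-varying errors $U$ and unit-specific latent variables $V$. As in Chesher, Rosen and Zhang (2024) (CRZ), $U$ is independent of $Z$ and nothing is assumed about the dependence of $V$ on $(Z,U)$. Conventional fixed effects models add the restriction that $V$ and $U$ are independent given $Z$.

\begin{example}
For $t\in[T]\equiv\{1,\dots,T\}$,
\begin{equation}\label{binary}
Y_t=1[Z_t\beta+\gamma Y_{t-1}+C+U_t\geq 0],
\end{equation}
where the $U_t$ are i.i.d.\ logistic or normal. The parameter is $\theta=(\beta',\gamma)'$, and $V=(C,Y_0)$ collects the fixed effect and the initial condition.
\end{example}

CRZ characterize sharp identified sets in such models. Their aim is to find out what can be learned without restrictions on $V$, and so how much work those restrictions do. The characterization is a system of inequalities indexed by sets of outcome paths. It does not say how wide the identified set can be, or how well any estimator can perform.

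One might expect the restrictions on $V$ to matter only in short panels, since in long panels $C$ can be estimated. In the conventional model maximum likelihood has bias of order $T^{-1}$. The bias can be corrected, and inference proceeds at the rate $(nT)^{-1/2}$ if $T$ grows fast enough relative to the number of units $n$.

This paper shows that the expectation is wrong. Without the independence restriction, the whole population of units is, in the worst case, about as informative as a single unit. There are three results.

First, in discrete outcome models with serially independent errors that meet a smoothness and a nondegeneracy condition, any two parameter values within $\kappa_1/\sqrt T$ of each other can deliver \emph{the same} distribution of $(Y,Z)$ (Theorem \ref{T1}). This holds for every $T$, with a constant $\kappa_1>0$ that does not depend on $T$. It covers static and dynamic binary, ordered and multinomial models. Thus the incidental parameter problem is of order at least $T^{-1/2}$, and no correction removes it.

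Second, the loss is not confined to unusual data. Suppose the data come from a conventional model with bounded, nondegenerate fixed effects. A confidence set that is valid without restrictions on $V$ still cannot shrink faster than $(T\log n)^{-1/2}$ (Theorem \ref{T2}).

Third, in model (\ref{binary}) there is a simple optimal procedure. Estimate the model separately for each unit, discard units whose estimated fixed effect is extreme, and take the \emph{median} of the estimates. Suppose the errors are i.i.d.\ with a known smooth log-concave distribution, the regressors are bounded with a long-run distribution common to all units, and a known interval contains a positive share of the fixed effects. Then the error of the median is at most $(\overline m+o_p(1))/\sqrt T$, with $\overline m$ explicit (Theorem \ref{T3}). No estimator has a smaller constant in three leading cases (Theorem \ref{T4}).\footnote{If the interval is required to contain all the fixed effects, this lower bound needs the long-run distribution of the regressors to be approached uniformly over units.} One is the coefficient on a single binary treatment in the static model, at any value. The others are slope coefficients and state dependence near $\theta=0$. In these cases $2\overline m/\sqrt T$ is also, asymptotically, the worst-case width of the sharp identified set.

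The source of the rate is easy to see. Hold a unit's errors fixed and vary its fixed effect. The error in its own estimate of $\theta$ traces out a random curve of size $T^{-1/2}$. A fixed effect that depends on the errors can favour high points of this curve in every unit, and averaging over units does not undo that. The difficulty is to show that no other feature of the $2^T$ outcome probabilities reveals which way the selection went. That requires control of all the inequalities at once. Here it comes from hypercontractivity and, for the exact constant, from two Gaussian isoperimetric inequalities.

Section \ref{S2} discusses earlier work. Section \ref{S3} gives the lower bounds for general discrete outcome models. Section \ref{S4} treats binary response, and Section \ref{S5} proves the exact lower bound.

\section{Related literature}\label{S2}

CRZ build on Artstein (1983) and Chesher and Rosen (2017), and extend bounds of Aristodemou (2021). Chesher, Rosen and Zhang (2026) carry the approach to further models and restrictions. These papers characterize identified sets for given $T$.

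The closest evidence on the present question is numerical. Botosaru, Loh and Muris (2026) compute identified sets in a probit design with up to five periods. They find that the sets contract slowly once fixed effects may depend on the errors, and that five periods are needed to identify the sign of the slope. Rates in $T$ for identified sets in other panel models appear in Chernozhukov, Fern\'andez-Val, Hahn and Newey (2013) and Khan and Tamer (2026).

Bias corrections for long panels are developed in Hahn and Newey (2004), Hahn and Kuersteiner (2011), Dhaene and Jochmans (2015) and Bonhomme, Jochmans and Weidner (2024). There the fixed effects are parameters, so the restrictions on the errors hold conditional on them. Theorem \ref{T1} shows that this conditioning cannot be dispensed with. Combining unit-by-unit estimates is familiar from the mean group estimator of Pesaran and Smith (1995).

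In robust statistics, Huber (1964) showed that the median minimizes maximum bias under contamination. Huber and Strassen (1973) established the existence of minimax tests between capacities, a result that Kaido and Zhang (2019) apply to incomplete models. The task here is to evaluate such a testing problem as the outcome space grows. A rate of $(\log n)^{-1/2}$, as in Theorem \ref{T2}, arises for confidence intervals under an unknown amount of contamination in Luo and Gao (2024).

The tools are borrowed. Lemma \ref{L1} is a finite form of the theorem of Strassen (1965). Lemma \ref{L2}(ii) adapts the argument of Ahlswede and G\'acs (1976) to dynamic models. Lemma \ref{L4} is a variant of Neeman's (2014) multi-set version of the noise stability theorem of Borell (1985). Its proof follows Neeman (2014) and Mossel and Neeman (2015), using Brownian martingales as in Eldan (2015). It is combined with the inequality of Ehrhard (1983).

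\section{Observational equivalence}\label{S3}

\noindent\textbf{Notation}. \textit{Sets are written in calligraphic font, $|\cdot|$ is the Euclidean norm, and $\Phi$ and $\phi$ are the standard normal distribution and density functions. $Y^{t-1}$ is the history $(Y_1,\dots,Y_{t-1})$. The maximal correlation of two random variables is the largest correlation between a function of one and a function of the other. In proofs, probabilities of sets of outcome paths are conditional on $Z=z$.}\medskip

Outcomes take values in a finite set and satisfy
\begin{equation}\label{model}
Y_t=g_t(Y^{t-1},Z,V,U_t;\theta),\qquad t\in[T],\quad\theta\in\Theta .
\end{equation}
The $U_t$ are independent of each other and of $Z$, with known distributions. Write $Y(\theta,v)$ for the path that $U$ produces when $V=v$.

A \emph{data generating process} (DGP) is a value of $\theta$ together with any conditional distribution of $V$ given $(Z,U)$. The sharp identified set consists of the parameter values of all DGPs that deliver the observed distribution of $(Y,Z)$. A sample consists of $n$ independent draws from that distribution.\medskip

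\noindent\textbf{Restriction D}: There are $\varepsilon\in(0,1)$ and a set $\mathcal V$ of values of $V$ with the following property. For all $t$, $z$, $y^{t-1}$, $v\in\mathcal V$ and $\theta\in\Theta$, the variable $g_t(y^{t-1},z,v,U_t;\theta)$ takes each outcome value with probability at least $\varepsilon$, and this probability is Lipschitz in $\theta$ with constant $1/\varepsilon$. $\square$\medskip

Call a pair $v_1,v_2\in\mathcal V$ \emph{separated} if the maximal correlation of
\[
g_t(y^{t-1},z,v_1,U_t;\theta)\quad\text{and}\quad g_t(\tilde y^{t-1},z,v_2,U_t;\theta)
\]
is at most $1-\varepsilon$, for all $t$, $z$, $\theta\in\Theta$ and all histories $y^{t-1},\tilde y^{t-1}$.

\begin{theorem}\label{T1}
Let Restriction D hold and let $(v_1,v_2)$ be separated. There is $\kappa_1>0$, depending only on $\varepsilon$, such that the following holds for every $T$. If $\theta,\theta'\in\Theta$ and $|\theta-\theta'|\leq\kappa_1/\sqrt T$, then there are DGPs with parameters $\theta$ and $\theta'$, both with $V\in\{v_1,v_2\}$, that deliver the same distribution of $(Y,Z)$.
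\end{theorem}

Call a distribution on $\mathcal V$ \emph{paired} if it results from drawing a separated pair at random and then choosing one of its members with a fair coin.

\begin{theorem}\label{T2}
Let Restriction D hold. Let the data come from a DGP with parameter $\theta$ in which $V\in\mathcal V$ and $V$ is independent of $U$ given $Z$. Suppose that for each $z$ the distribution of $V$ given $Z=z$ is a mixture placing weight $w>0$ on a paired distribution. Then for every $T$ and every $\theta'\neq\theta$ in $\Theta$, some DGP with parameter $\theta'$ delivers a distribution of $(Y,Z)$ within total variation distance
\[
\kappa_2\exp\left\{-\frac{1}{\kappa_2T|\theta-\theta'|^2}\right\}
\]
of the true one. The constant $\kappa_2\geq1$ depends only on $\varepsilon$ and $w$.

Hence a confidence set with coverage at least $1-\alpha$ under all DGPs contains $\theta'$ with probability at least $1-2\alpha$ whenever $|\theta-\theta'|^2\leq 1/\{\kappa_2T\log(\kappa_2n/\alpha)\}$.
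\end{theorem}

Two Lemmas are used in the proofs.

\begin{lemma}\label{L1}
Let $\cY$ and $\cY'$ be nonempty random subsets of a finite set, and let $\eta\geq0$. If
\begin{equation}\label{hall}
\PP[\cY\subseteq\cA]+\PP[\cY'\subseteq\cA^c]\leq1+\eta\qquad\text{for all }\cA,
\end{equation}
then the two sets can be coupled so that $\PP[\cY\cap\cY'\neq\emptyset]\geq1-\eta$.
\end{lemma}

\begin{proof}
Join a source to each value of $\cY$, and each value of $\cY'$ to a sink, with capacities equal to their probabilities. Join intersecting values by edges of infinite capacity. A finite cut leaves a collection $\mathsf B$ of values of $\cY$ with the source and a collection $\mathsf B'$ of values of $\cY'$ with the sink, no member of one meeting a member of the other. Its capacity is $2-\PP[\cY\in\mathsf B]-\PP[\cY'\in\mathsf B']$. Taking $\cA$ to be the union of the members of $\mathsf B$ shows that this is at least $1-\eta$. So there is a flow of that size, and it can be completed to a coupling.
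\end{proof}

The Lemma is applied to the sets of paths that two parameter values can produce as $v$ varies. Given the coupled sets, draw $U$ conditional on $\cY$ and $U'$ conditional on $\cY'$. When the sets intersect, pick a common path and values $V$ and $V'$ that produce it. For every $z$, both $U$ and $U'$ have the prescribed distribution, so each is independent of $Z$.\footnote{The coupling solves a finite linear program, so it can be chosen measurably in $z$.}

\begin{lemma}\label{L2}
Let Restriction D hold. Fix a distribution $H$ on $\mathcal V$, and let $Q_\theta$ be the distribution of $Y(\theta,V)$ when $V\sim H$ independently of $U$.
\begin{enumerate}
\item[(i)] Let $\Lambda=dQ_\theta/dQ_{\theta'}$ and $\sigma=\sqrt T|\theta-\theta'|/\varepsilon^2$. Then $\int\Lambda^r\,dQ_{\theta'}\leq\exp(r^2\sigma^2/2)$ for all $r\geq1$.
\item[(ii)] There is $\kappa\in(0,1/2)$, depending only on $\varepsilon$, such that if $H$ is uniform on a separated pair then, for all $\cA$,
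\[
\PP[Y(\theta,v_1)\in\cA,\ Y(\theta,v_2)\in\cA]\leq Q_\theta(\cA)^{1+\kappa}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $H$ is a point mass, $\log\Lambda$ is a sum of $T$ terms bounded in absolute value by $\sigma/\sqrt T$. Each has nonpositive conditional mean under $Q_{\theta'}$, so Hoeffding's lemma gives the bound. It extends to mixtures because $(a,b)\mapsto a^rb^{1-r}$ is convex.

(ii) Choose $q>2$ with $(q-1)\varepsilon^{2-q}(1-\varepsilon)^2\leq1$, and let $q'=q/(q-1)$. Let $A$ and $B$ be the two one-period outcomes at given histories. Take $G\geq0$ with $\EE G(B)=1$, and put $W=\EE[G(B)|A]$. Then $0\leq W\leq1/\varepsilon$ and $\Var W\leq(1-\varepsilon)^2\Var G(B)$. Taylor expansion at $1$ gives
\[
\EE W^q\leq1+\tfrac12q(q-1)\varepsilon^{2-q}\Var W\leq1+\tfrac q2\Var G(B)\leq\{\EE G(B)^2\}^{q/2}.
\]
By homogeneity and H\"older's inequality, for all nonnegative $G_1$ and $G_2$,
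\begin{equation}\label{hyper}
\EE[G_1(A)G_2(B)]\leq\|G_1(A)\|_{q'}\|G_2(B)\|_2 .
\end{equation}

Now let $G_1$ and $G_2$ be functions of the two whole paths. Apply (\ref{hyper}) to period $T$, conditional on $U_1,\dots,U_{T-1}$. Each conditional norm on the right depends only on the history of its own path. So the step can be repeated back to period $1$, and (\ref{hyper}) holds for paths.

With $a_j=\PP[Y(\theta,v_j)\in\cA]$, the probability in (ii) is therefore at most $a_1^{1/q'}a_2^{1/2}$. Exchange the two paths and take the geometric mean of the two bounds. The result is $(a_1a_2)^{(1+\kappa)/2}$ with $\kappa=1/2-1/q$, and this is at most $\{(a_1+a_2)/2\}^{1+\kappa}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
It suffices to verify (\ref{hall}) with $\eta=0$ for $\cY=\{Y(\theta,v_1),Y(\theta,v_2)\}$ and the corresponding set $\cY'$ at $\theta'$. Let $H$ be uniform on the pair, and put $a=Q_\theta(\cA)$ and $a'=Q_{\theta'}(\cA)$. The left side of (\ref{hall}) is at most $a^{1+\kappa}+1-a'$, so we may assume $a>a'$. Then $a'$ or $1-a$ is at most $1/2$. Since (\ref{hall}) is symmetric in $(\theta,\cA)$ and $(\theta',\cA^c)$, we may assume $a'\leq1/2$.

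Let $r=1+1/\kappa$ and take norms under $Q_{\theta'}$. By Lemma \ref{L2}(i), $\|\Lambda-1\|_2^2\leq e^{2\sigma^2}-1$ and $\|\Lambda\|_{2r}\leq e^{r\sigma^2}$. By interpolation, $\|\Lambda-1\|_r\leq1-2^{-1/r}$ once $\sigma$ is below a threshold depending only on $\varepsilon$. H\"older's inequality then gives
\[
a\leq a'+\|\Lambda-1\|_r\,(a')^{1-1/r}\leq(a')^{1-1/r}=(a')^{1/(1+\kappa)}.
\]
So $a^{1+\kappa}+1-a'\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $H$ be the distribution of $V$ given $Z=z$. Fix $\cA$ and write $a=Q_{\theta'}(\cA)=wa_1+(1-w)a_2$, where $a_1$ comes from the paired component. Let $\Gamma$ be the probability that $Y(\theta',v)\in\cA$ for all $v\in\mathcal V$, and put $D=a-\Gamma\geq0$.

Since $\Gamma\leq a_2$, we have $D\geq w(a_1-\Gamma)\geq w(a_1-a)$. Lemma \ref{L2}(ii) holds for every separated pair, so $\Gamma\leq a_1^{1+\kappa}$. Hence
\[
a-D\leq a_1^{1+\kappa}\leq a^{1+\kappa}+2D/w\leq a-\kappa a(1-a)+2D/w .
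\]
This gives $D\geq4\tau\min(a,1-a)$ with $\tau=\kappa w/24$. So any distribution $P$ with $|dP/dQ_{\theta'}-1|\leq4\tau$ satisfies $P(\cA)\geq\Gamma$ for every $\cA$. By Lemma \ref{L1}, with $\cY'$ a singleton drawn from $P$, some DGP with parameter $\theta'$ delivers $P$.

Let $\mathcal E=\{y:|\log\Lambda(y)|\leq\tau\}$ and suppose $4\sigma^2\leq\tau$. Apply Markov's inequality to $\Lambda^{r}$ and $\Lambda^{-r}$ with $r=\tau/(4\sigma^2)$, using Lemma \ref{L2}(i) in both directions. This bounds $Q_\theta(\mathcal E^c)$ and $Q_{\theta'}(\mathcal E^c)$ by $\zeta=2\exp\{-\tau^2/(8\sigma^2)\}$.

Take the measure equal to $Q_\theta$ on $\mathcal E$ and to $Q_{\theta'}$ on $\mathcal E^c$. Its mass is within $\zeta$ of one. Normalize it to obtain $P$. If $\zeta\leq\tau$, then $|dP/dQ_{\theta'}-1|\leq4\tau$ and $P$ is within $2\zeta$ of $Q_\theta$. This proves the bound for small $\sigma$. For the remaining $\sigma$ the bound exceeds one if $\kappa_2$ is large enough.

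Finally, the distance between the distributions of two samples is at most $n$ times that for one unit.
\end{proof}

\subsection*{Remarks}
\begin{enumerate}
\item In Example 1, Restriction D holds when $Z_t$, $\Theta$ and $\mathcal V$ are bounded. Fixed effects $c_1$ and $c_2$ are separated if $|c_2-c_1|$ is bounded away from $0$ and from $|\gamma|$ on $\Theta$. So Theorem \ref{T2} applies, with $\Theta$ a neighbourhood of $\theta$, whenever $C$ is bounded and its density given $Z$ is bounded below on some interval.

\item Suppose one outcome value $y^\ast$ satisfies $\PP[B=y^\ast|A]\geq\varepsilon'$, in the notation of Lemma \ref{L2}. Then $\EE\Var(G(B)|A)\geq\varepsilon'\Var G(B)$, so the maximal correlation is at most $\sqrt{1-\varepsilon'}$. This is arranged by letting $v_2$ favour $y^\ast$ strongly. With normal errors, bounded regressors and compact $\Theta$, Theorem \ref{T1} thus covers the ordered and multinomial models of CRZ, with or without lags. It covers their simultaneous binary model with nonnegative interactions, on selecting the largest equilibrium.

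\item Both Theorems continue to hold in any larger model, for instance one in which the distribution of $U$ is unknown.

\item A confidence set of diameter $o_p(T^{-1/2})$ has a vanishing chance of containing two points at distance $\kappa_1/\sqrt T$. By Theorem \ref{T1}, its worst-case coverage is asymptotically at most one half. This applies to all sets with diameter of order $(nT)^{-1/2}$ as $n\to\infty$, however fast $T$ grows.

\item In the static linear model, differences of outcomes do not depend on $v$, and the rate $(nT)^{-1/2}$ survives. Lemma \ref{L2}(ii) says that in the models above no nontrivial event comes close to having that invariance, at any $T$.
\end{enumerate}

\section{Binary response panel models}\label{S4}

This section studies (\ref{binary}) as $T\to\infty$. The initial condition is unobserved and unrestricted. In the \emph{static} model $\gamma=0$ is imposed, and $\gamma$ and the lagged outcome are dropped from all formulae. The target is $\lambda'\theta$ for a given $\lambda\neq0$, and $\Theta$ is compact.\medskip

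\noindent\textbf{Restriction B1}: The $U_t$ are i.i.d.\ and independent of $Z$. The function $F(a)\equiv\PP[a+U_t\geq0]$ is known and three times continuously differentiable, with $f\equiv F'>0$. Both $F$ and $1-F$ are log-concave. $\square$\medskip

\noindent\textbf{Restriction B2}: Each $Z_t$ lies in a compact set $\mathcal Z$. There is a stationary process $Z^\ast$ with $\Var(Z_0^\ast)$ nonsingular such that, for every $r$, the empirical distribution over $t$ of $(Z_t,\dots,Z_{t+r})$ converges weakly, in probability, to the distribution of $(Z^\ast_0,\dots,Z^\ast_r)$. $\square$\medskip

Say that B2 holds \emph{uniformly} if the convergence is uniform over the support of $Z$. Bounded stationary ergodic regressors with nonsingular variance satisfy B2. A treatment that starts after a fixed fraction of the periods satisfies it uniformly.

Nothing can be learned if fixed effects are so large that no outcome ever changes. So fix a compact interval $\cC$ of positive length and $\eta\in[0,1)$, and let $\mathcal M_T(\eta)$ be the class of DGPs with
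\[
\PP[C\in\cC]\geq1-\eta .
\]
The dependence of $V$ on $(Z,U)$ remains unrestricted. Identified sets are always those of the CRZ model, in which $C$ ranges over the real line.

\subsection{The median group estimator}

For each unit, maximize the usual log likelihood for periods $2,\dots,T$ over all $(\theta,c)$. Say that the unit is \emph{retained} if there is a unique maximizer $(\hat\theta,\hat c)$, with $\hat\theta$ within distance $1$ of $\Theta$ and $\hat c$ within distance $T^{-1/4}$ of $\cC$. The \emph{median group estimator} $\hat\mu$ is a median of $\lambda'\hat\theta$ over the retained units. It does not require knowledge of $\eta$.

Fix $\theta_0\in\Theta$. Let $Y^\ast_t(c)$ be the stationary solution of (\ref{binary}) at $(\theta_0,c)$, with regressors $Z^\ast$ and the same errors for every $c$. It is unique because a large $U_t$ erases the past. Put $R(c)=(Z^\ast_0,Y^\ast_{-1}(c),1)'$ and $a(c)=(\theta_0',c)R(c)$. The score and information are
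\[
s(c)=R(c)\,\frac{f(a(c))\{Y_0^\ast(c)-F(a(c))\}}{F(a(c))\{1-F(a(c))\}},\qquad I(c)=\EE[s(c)s(c)'].
\]
Let $\Sigma(c)$ be the $\theta$ block of $I(c)^{-1}$. Let $X$ be the continuous centred Gaussian process with the same covariance function as $(\lambda',0)I(c)^{-1}s(c)$. It describes a unit's estimation error as its fixed effect varies.

For a process $W$ on $\cC$, define
\[
m_\eta(W)\equiv\inf\Big\{x:\PP\big[\sup_{c\in\cC}W(c)\leq x\big]>\tfrac{1+\eta}{2}\Big\},\qquad\overline m\equiv m_\eta(X).
\]
When $\eta=0$, $\overline m$ is the median of the supremum of $X$.

\begin{theorem}\label{T3}
Let B1 and B2 hold. Take any sequence of DGPs in $\mathcal M_T(\eta)$ with parameters $\theta_T\to\theta_0$, and any $x>\overline m$.
\begin{enumerate}
\item[(i)] If $n\to\infty$ with $T$, at any rate, then $\PP[\sqrt T|\hat\mu-\lambda'\theta_T|\leq x]\to1$.
\item[(ii)] For all large $T$, the sharp identified set for $\lambda'\theta$ has width at most $2x/\sqrt T$.
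\end{enumerate}
\end{theorem}

The next Lemma, proved in Appendix \ref{AA}, describes the estimate for a single unit.

\begin{lemma}\label{L3}
Let B1 and B2 hold. Take any sequence of DGPs with $\theta_T\to\theta_0$, with no restriction on $C$. Then $\PP[C\in\cC,\text{ not retained}]\to0$, and $(\hat\theta-\theta_T)1[\text{retained}]\to0$ in probability. For either sign and every $x$,
\[
\limsup_{T\to\infty}\PP\big[\text{retained},\ \pm\sqrt T\lambda'(\hat\theta-\theta_T)\geq x\big]\leq\PP\big[\sup_{\cC}X\geq x\big].
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T3}]
The probability of retention is at least $1-\eta-o(1)$, and $\PP[\sup_\cC X\geq x]<(1-\eta)/2$. So, given retention, each of the events $\pm\sqrt T\lambda'(\hat\theta-\theta_T)\geq x$ has probability bounded away from $1/2$ from below for large $T$. Part (i) follows from the law of large numbers.

It also follows that $\mu_T$, the smallest population median of $\lambda'\hat\theta$ given retention, is eventually within $x/\sqrt T$ of $\lambda'\theta_T$. Let $\tilde\theta_T$ be any sequence of points of the identified sets, and pass to a convergent subsequence. The DGPs behind $\tilde\theta_T$ deliver the same data. They therefore share the retention probability, the distribution of $\hat\theta$, and $\mu_T$. By Lemma \ref{L3}, applied at the limit of $\tilde\theta_T$, that limit must be $\theta_0$. The first paragraph then applies to these DGPs too, so $\mu_T$ is eventually within $x/\sqrt T$ of $\lambda'\tilde\theta_T$. This gives (ii).
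\end{proof}

\subsection{Optimality}

Let $L=\log\{F/(1-F)\}$, and let $B_0$ and $B_1$ be independent Brownian bridges. The exact constant is obtained in the following cases.

\begin{enumerate}
\item[(a)] \emph{A binary treatment.} The model is static, $Z_t\in\{0,1\}$ is scalar, $\lambda=1$ and $\beta_0$ is arbitrary. With $\pi=\PP[Z_0^\ast=1]$,
\[
X(c)=\frac{B_1(F(\beta_0+c))}{\sqrt\pi\,f(\beta_0+c)}-\frac{B_0(F(c))}{\sqrt{1-\pi}\,f(c)} .
\]
\item[(b)] \emph{Slopes.} The model is static or dynamic, $\theta_0=0$ and $\lambda'\theta=\lambda_1'\beta$. Then
\[
X(c)=\{\lambda_1'\Var(Z_0^\ast)^{-1}\lambda_1\}^{1/2}\,B_0(F(c))/f(c).
\]
\item[(c)] \emph{State dependence.} The model is dynamic, $\theta_0=0$ and $\lambda'\theta=\gamma$. Then
\[
\EE[X(c)X(\tilde c)]=\frac{\exp\{-|L(c)-L(\tilde c)|\}}{f(c)f(\tilde c)} .
\]
\end{enumerate}
In (b) and (c), $\Sigma(c)$ is block diagonal. Its blocks are $\Var(Z_0^\ast)^{-1}F(c)\{1-F(c)\}/f(c)^2$ and $1/f(c)^2$.

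There is also an explicit lower bound for all regressors and slopes, provided $\gamma_0=0$. Let $N_0$ be the continuous centred Gaussian process with covariance
\[
\EE[N_0(c)N_0(\tilde c)]=\exp\Big\{-\tfrac12\int_c^{\tilde c}\min_{z\in\mathcal Z}L'(z\beta_0+u)\,du\Big\},\qquad c\leq\tilde c .
\]
For logistic errors this is $e^{-|c-\tilde c|/2}$. Write $\|\delta\|_c^2=\delta'\Sigma(c)^{-1}\delta$, and define
\[
\underline m\equiv\sup_{\delta:\,\lambda'\delta=1}m_\eta\big(c\mapsto N_0(c)/\|\delta\|_c\big).
\]
This is positive, since $\PP[\sup_\cC N_0\leq0]<1/2$.

\begin{theorem}\label{T4}
Let B1 and B2 hold, and let B2 hold uniformly if $\eta=0$. Let $\theta_0$ be interior to $\Theta$, with $\gamma_0=0$. Suppose that either
\begin{enumerate}
\item[(i)] $0<x<\underline m$, or
\item[(ii)] one of cases (a), (b), (c) holds and $0<x<\overline m$.
\end{enumerate}
Then there is $\delta$ with $\lambda'\delta=1$ such that, for all large $T$, two DGPs in $\mathcal M_T(\eta)$ with parameters $\theta_0$ and $\theta_0+2x\delta/\sqrt T$ deliver the same distribution of $(Y,Z)$.
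\end{theorem}

\begin{corollary}\label{C1}
Let B1 and B2 hold, and let $\theta_0$ be interior to $\Theta$. Let $W_T$ be the supremum of the width of the sharp identified set for $\lambda'\theta$ over DGPs in $\mathcal M_T(\eta)$ with parameter $\theta_0$.
\begin{enumerate}
\item[(i)] For any $\beta_0$ and $\gamma_0$, $0<\liminf\sqrt T\,W_T\leq\limsup\sqrt T\,W_T\leq2\overline m$.
\item[(ii)] In cases (a), (b) and (c), with B2 holding uniformly if $\eta=0$,
\[
\sqrt T\,W_T\to2\overline m .
\]
Moreover the median group estimator is locally asymptotically minimax. For $x<\overline m$, large $T$ and any $n$, every estimator errs by at least $x/\sqrt T$ with probability at least $1/2$ under some DGP in $\mathcal M_T(\eta)$ with parameter $\theta_0+O(T^{-1/2})$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are Theorem \ref{T3}. For the lower bound in (i), apply Theorem \ref{T1} on a neighbourhood of $\theta_0$, with distinct $c_1,c_2\in\cC$ such that $|c_2-c_1|\neq|\gamma_0|$. For (ii), an estimator has the same distribution under the two DGPs of Theorem \ref{T4}, whose values of $\lambda'\theta$ differ by $2x/\sqrt T$.
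\end{proof}

Case (c) bears on the old problem of telling state dependence from heterogeneity. Within $\mathcal M_T(\eta)$, and at $\beta=0$, data with $\gamma=h/\sqrt T$ can be reproduced exactly without state dependence when $0<h<2\overline m$ and $T$ is large. They cannot when $h>2\overline m$.

\section{The exact lower bound}\label{S5}

The proof of Theorem \ref{T4} shows that any sequence of sets violating (\ref{hall}) has a Gaussian limit. In the limit nothing does better than a half-space, and the best half-space lies midway between the two parameter values.

An \emph{isonormal} process $\xi$ on a separable Hilbert space $\cH$ is a centred Gaussian process with $\EE[\xi(d)\xi(d')]=\langle d,d'\rangle$. For $\mu\in\cH$, $\xi+\mu$ denotes the process $d\mapsto\xi(d)+\langle\mu,d\rangle$. Its distribution has the same null sets as that of $\xi$, and the Neyman--Pearson lemma gives
\begin{equation}\label{np}
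\Phi^{-1}(\PP[\xi+\mu\in\mathcal B])\leq\Phi^{-1}(\PP[\xi\in\mathcal B])+\|\mu\| .
\end{equation}
Ehrhard (1983) proved that, for a Gaussian measure $G$, the function $\Phi^{-1}\circ G$ is concave under Minkowski combinations of convex sets. In particular, if $K$ is a multivariate normal distribution function, then $\Phi^{-1}\circ K$ is concave. The remaining Gaussian fact is proved in Appendix \ref{AB}.

\begin{lemma}\label{L4}
Let $\cG_1,\dots,\cG_k$ be nonzero closed subspaces of $\cH$. Let $M$ be a positive definite correlation matrix with
\begin{equation}\label{angle}
|\langle d,d'\rangle|\leq M_{ij}\|d\|\|d'\|\qquad\text{for all }d\in\cG_i,\ d'\in\cG_j,
\end{equation}
and let $K$ be the distribution function of $N(0,M)$. If each event $A_i$ depends only on the restriction of $\xi$ to $\cG_i$, then
\[
\PP[A_1\cap\dots\cap A_k]\leq K\big(\Phi^{-1}(\PP[A_1]),\dots,\Phi^{-1}(\PP[A_k])\big).
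\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T4}]
\emph{Step 1: reduction to an inequality.} Under (i), take $N=N_0$ and choose $\delta$ with $\lambda'\delta=1$ and $x<m_\eta(N/\|\delta\|_c)$. Under (ii), take $\delta=\Sigma(c)\lambda/\lambda'\Sigma(c)\lambda$, which does not depend on $c$ in cases (a)--(c), and take $N(c)=\|\delta\|_cX(c)$. Either way, $N$ has unit variance, positive correlations and nonsingular finite-dimensional distributions, and $x<m_\eta(N/\|\delta\|_c)$.

By Ehrhard's inequality, $y\mapsto\Phi^{-1}(\PP[\sup_\cC N(c)/\|\delta\|_c\leq y])$ is concave. It never equals $+\infty$ and is unbounded above, so it is strictly increasing where finite. The probability at $y=x$ is therefore strictly below $(1+\eta)/2$. By continuity of $N$ there are interior points $c_1<\dots<c_k$ of $\cC$, with $k\geq2$, such that
\begin{equation}\label{grid}
2K(b)<1+\eta',\qquad b_i\equiv x\|\delta\|_{c_i}.
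\end{equation}
Here $K$ is the distribution function of $(N(c_1),\dots,N(c_k))$, whose correlation matrix is denoted $M$. We take $\eta'=0$ if $\eta=0$, and $\eta'\in(0,\eta)$ close to $\eta$ otherwise.

By B2 there are sets $\mathcal Z_T$ of regressor paths, with probability tending to one, on which the convergence in B2 is uniform. If $\eta=0$, let $\mathcal Z_T$ be the whole support. Set $Y_0=0$ and $\theta_1=\theta_0+2x\delta/\sqrt T$. We claim that for large $T$ and all $z\in\mathcal Z_T$, inequality (\ref{hall}) holds with $\eta'$ for
\[
\cY=\{Y(\theta_0,c):c\in\cC\},\qquad\cY'=\{Y(\theta_1,c):c\in\cC\}.
\]

The claim proves the Theorem. Use the coupling of Lemma \ref{L1}. When the sets do not meet, or $z\notin\mathcal Z_T$, choose both fixed effects so large that every outcome equals one. For large $T$ this happens with probability at most $\eta$.

Suppose the claim is false. Then along a subsequence there are $z=z^{(T)}\in\mathcal Z_T$ and sets $\cA_T$ with
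\begin{equation}\label{viol}
p_T+p_T'>1+\eta',\qquad p_T\equiv\PP[\cY\subseteq\cA_T],\quad p_T'\equiv\PP[\cY'\subseteq\cA_T^c].
\end{equation}
We pass to further subsequences as needed. In particular, let $p_T\to p$ and $p_T'\to p'$.\medskip

\emph{Step 2: a Gaussian space.} Let $Y^i=Y(\theta_0,c_i)$. Since $\gamma_0=0$, $Y_t^i$ is a function of $U_t$ alone. Let $e_t^i$ be $Y_t^i$ standardized to have mean zero and variance one. Let $w_t^i$ be $f/\sqrt{F(1-F)}$ evaluated at $z_t\beta_0+c_i$. For $2\leq t\leq T$, the scores for $c$ and for the direction $\delta$ are the triangular arrays
\[
\nu_t^i=w_t^ie_t^i,\qquad\ell_t^i=\{(z_t,Y^i_{t-1})\delta\}\,w_t^ie_t^i .
\]
Define $\Pi_i$ on arrays by $(\Pi_id)_t=\EE[d_t|Y^i]$. Let $\mathcal D$ be the smallest linear space that contains all these scores and is invariant under every $\Pi_i$. It has a countable spanning set. For each $d\in\mathcal D$, the $d_t$ are uniformly bounded functions of $(U_{t-1},U_t)$ with $\EE[d_t|U_{t-1}]=0$, because each $\Pi_i$ preserves these properties.

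Along a subsequence, $\langle d,d'\rangle=\lim T^{-1}\sum_t\EE[d_td_t']$ exists for all $d,d'\in\mathcal D$. Let $\cH$ be the resulting Hilbert space. Each $\Pi_i$ extends to an orthogonal projection, with range $\cH_i$ say. By the central limit theorem for bounded $1$-dependent arrays, the sums $\xi_T(d)=T^{-1/2}\sum_td_t$ converge jointly to an isonormal process $\xi$.

Let $\cG_i$ be the orthogonal complement of $\nu^i$ in $\cH_i$. The projection of $\ell^i$ on $\cG_i$ is the efficient score for the direction $\delta$, and has norm $\|\delta\|_{c_i}$. We now check (\ref{angle}). Direct calculation gives
\[
\EE[e_t^j|Y^i]=\rho_t^{ij}e_t^i,\qquad\rho_t^{ij}=\exp\{-\tfrac12|L(z_t\beta_0+c_i)-L(z_t\beta_0+c_j)|\}.
\]

Under (i), $\rho_t^{ij}\leq M_{ij}$. Every array in $\Pi_i\mathcal D$ has the form $\alpha_t(Y_{t-1}^i)e_t^i$. So (\ref{angle}) follows from independence across periods and the Cauchy--Schwarz inequality.

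Under (ii), the span of $\nu^i$ and $\ell^i$ has the following basis:
\[
\text{(a)}\ \ z_te_t^i,\ (1-z_t)e_t^i;\qquad\text{(b)}\ \ e_t^i,\ (z_t\delta_\beta)e_t^i;\qquad\text{(c)}\ \ e_t^i,\ e_{t-1}^ie_t^i ,
\]
where $\delta_\beta$ is the slope part of $\delta$. In (a), $\rho_t^{ij}$ depends only on $z_t$, and in (b) and (c) it does not depend on $t$. So $\Pi_i$ maps the $j$th span into the $i$th. Hence $\cH_i$ is spanned by $\nu^i$ and $\ell^i$, and $\cG_i$ by the efficient score alone. By the choice of $\delta$, the efficient score at $c_i$ is a positive multiple of $(\lambda',0)I(c_i)^{-1}$ times the full score. The cosine between the $i$th and $j$th efficient scores is thus the correlation of $X(c_i)$ and $X(c_j)$, which is $M_{ij}>0$. Again (\ref{angle}) holds.\medskip

\emph{Step 3: the limit of the sets $\cA_T$.} For $h\in\{0,2x\}$ and rational $s$, let
\[
J_T^{i,h,s}=1\big[Y(\theta_0+h\delta/\sqrt T,\ c_i+s/\sqrt T)\in\cA_T\big].
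\]
Along a subsequence these countably many indicators converge in distribution, jointly with $\xi_T$, to limits $J^{i,h,s}$. Let $\varphi_i(\xi)$ be the conditional mean of $J^{i,0,0}$ given the restriction of $\xi$ to $\cH_i$. We show that
\begin{equation}\label{key}
\EE[J^{i,h,s}\,|\,\xi]=\varphi_i(\xi+\mu),\qquad\mu=h\ell^i+s\nu^i .
\end{equation}
Fix $(i,h,s)$ and let $\tilde Y$ be the path in the definition of $J_T^{i,h,s}$. For $d\in\Pi_i\mathcal D$, $\xi_T(d)$ is a function of $Y^i$. Let $\tilde\xi_T(d)$ be the same function of $\tilde Y$. Three facts are needed.

First, by Taylor expansion, the log likelihood ratio of the distribution of $\tilde Y$ to that of $Y^i$, evaluated at $Y^i$, is $\xi_T(\mu)-\|\mu\|^2/2+o_p(1)$. Apply Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6). The limit distribution of $(J_T^{i,h,s},\tilde\xi_T)$ is that of $J^{i,0,0}$ and $\xi$ on $\cH_i$, reweighted by $\exp\{\xi(\mu)-\|\mu\|^2/2\}$. Since $\mu\in\cH_i$, the reweighting does not alter the conditional mean of the indicator. So in the limit $\EE[J^{i,h,s}|\tilde\xi]=\varphi_i(\tilde\xi)$, and $\tilde\xi(d)$ has mean $\langle\mu,d\rangle$.

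Second, $\tilde\xi=\xi+\mu$ on $\cH_i$. Whatever the lagged outcome, the perturbed outcome in period $t$ can differ from $Y_t^i$ only if $U_t$ lies in a fixed interval of length $O(T^{-1/2})$. Let $\check Y_t$ be the perturbed outcome computed with lag $Y_{t-1}^i$. Then $\check Y_t\neq\tilde Y_t$ requires both $U_{t-1}$ and $U_t$ to lie in their intervals, which happens $O(1)$ times in expectation. So replacing $\tilde Y$ by $\check Y$ changes $\tilde\xi_T(d)$ by $o_p(1)$. After that replacement, $\sqrt T\{\tilde\xi_T(d)-\xi_T(d)\}$ is a sum of bounded $2$-dependent terms, each nonzero with probability $O(T^{-1/2})$. Hence the variance of $\tilde\xi_T(d)-\xi_T(d)$ tends to zero. By the first fact, its limit is $\langle\mu,d\rangle$.

Third, the restriction of $\xi$ to $\cH_i^\perp$ is independent of $(J^{i,h,s},\tilde\xi)$. Take $d=d'-\Pi_id'$ with $d'\in\mathcal D$, so that $\EE[d_t|Y^i]=0$. Given $\tilde Y=y$, the $U_t$ are independent, each truncated to a half-line. The conditional distribution of $U_t$ is within $O(T^{-1/2})$, in total variation, of its distribution given $Y_t^i=y_t$. So $\sqrt T\,\EE[d_t|\tilde Y]$ is a bounded function of $(\tilde Y_{t-2},\tilde Y_{t-1},\tilde Y_t)$ with mean zero.

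Averages of bounded functions of a fixed number of consecutive $\tilde Y_t$ obey the law of large numbers, because they differ by $O(T^{-1/2})$ in $L^1$ from the same averages of the independent $Y_t^i$. It follows that $\EE[\xi_T(d)|\tilde Y]\to0$ in probability. In the same way, $\Var(\xi_T(d)|\tilde Y)$ tends to $\lim\EE\Var(\xi_T(d)|Y^i)=\|d\|^2$. The central limit theorem, applied conditionally, shows that the distribution of $\xi_T(d)$ given $\tilde Y$ tends to $N(0,\|d\|^2)$. Such $d$ form a dense linear subspace of $\cH_i^\perp$, so the independence follows.

The three facts give (\ref{key}).\medskip

\emph{Step 4: the Gaussian inequality.} Let $\psi_i(\xi)=\inf_{s\in\mathbb Q}\varphi_i(\xi+s\nu^i)$. This function is invariant under a dense group of translations of the coordinate $\xi(\nu^i)$. Up to a null set it therefore depends only on $\xi$ on $\cG_i$.

For each $s$, the point $c_i+s/\sqrt T$ eventually lies in $\cC$. So $p$ is at most the probability that all $J^{i,0,s}$ equal one, and $p'$ is at most the probability that all $J^{i,2x,0}$ equal zero. By (\ref{key}) and $\varphi_i\geq\psi_i$,
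\begin{equation}\label{pp}
\begin{aligned}
p&\leq\EE\min_i\psi_i(\xi),\\
p'&\leq\EE\min_i\{1-\varphi_i(\xi+2x\ell^i)\}\leq\EE\min_i\{1-\psi_i(\xi+2x\ell^i)\}.
\end{aligned}
\end{equation}
For $u\in(0,1)$, let $A_i(u)=\{\psi_i(\xi)>u\}$ and $A_i'(u)=\{\psi_i(\xi+2x\ell^i)\leq u\}$. Then
\[
1+\eta'\leq p+p'\leq\int_0^1S(u)\,du,\qquad S(u)\equiv\PP\Big[\bigcap_iA_i(u)\Big]+\PP\Big[\bigcap_iA_i'(u)\Big].
\]

Put $a_i=\Phi^{-1}(\PP[A_i(u)])$. If some $a_i$ is infinite, one term of $S(u)$ vanishes. Then $S(u)\leq1$, with equality only if the $A_i(u)$ all have probability zero or all have probability one.

Suppose instead that all $a_i$ are finite. Only the projection of $2x\ell^i$ on $\cG_i$ affects $\psi_i$, and it has norm $2b_i$. So (\ref{np}) gives $\PP[A_i'(u)]\leq\Phi(2b_i-a_i)$. Lemma \ref{L4}, applied to each intersection, gives
\[
S(u)\leq K(a)+K(2b-a).
\]
Ehrhard's inequality gives
\[
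\Phi^{-1}(K(a))+\Phi^{-1}(K(2b-a))\leq2y_0,\qquad y_0\equiv\Phi^{-1}(K(b)).
\]
Hence $S(u)\leq\Phi(y_0+y)+\Phi(y_0-y)$ for some real $y$. This is strictly less than $1$ if $y_0<0$, and at most $2\Phi(y_0)=2K(b)$ if $y_0\geq0$.

In all cases $S(u)\leq\max\{1,2K(b)\}$. When $\eta'>0$ this contradicts (\ref{grid}), and the proof is complete.\medskip

\emph{Step 5: the case $\eta=0$.} Now $y_0<0$, and $S(u)=1$ for almost every $u$. By Step 4, for almost every $u$ the $A_i(u)$ are all null or all certain. So the $\psi_i$ are almost surely equal to one constant $\bar a$. Since $p+p'\geq1$, (\ref{pp}) forces $p=\bar a$, $p'=1-\bar a$, and $\varphi_i=\bar a$ almost surely.

The pair $(c_1,c_2)$ is separated on a neighbourhood of $\theta_0$. Apply Lemma \ref{L2} with $H$ uniform on this pair. By (\ref{key}), both $a_T\equiv Q_{\theta_0}(\cA_T)$ and $a_T'\equiv Q_{\theta_1}(\cA_T)$ tend to $\bar a$. Part (ii) of that Lemma gives $\bar a=p\leq\bar a^{1+\kappa}$, so $\bar a$ is $0$ or $1$.

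Suppose $\bar a=0$, and take $r>1+1/\kappa$. Since $\sqrt T|\theta_1-\theta_0|$ is constant, part (i) and H\"older's inequality give $a_T=O((a_T')^{1-1/r})$. As $(1-1/r)(1+\kappa)>1$ and $a_T'\to0$, for large $T$
\[
p_T\leq a_T^{1+\kappa}\leq a_T'\leq1-p_T' .
\]
This contradicts (\ref{viol}). If $\bar a=1$, exchange $(\theta_0,\cA_T)$ with $(\theta_1,\cA_T^c)$.
\end{proof}

\section{Concluding remarks}

In the discrete outcome models studied here, some restriction on the covariation of fixed effects and errors is needed if a large cross section is to deliver its usual gain in precision. Without one, the worst-case error is of order at least $T^{-1/2}$ for every $n$. In binary response models satisfying B1 and B2 the median group estimator attains this order, and in cases (a)--(c) it attains the best constant. There the full system of sharp inequalities does no better, in the worst case and to first order, than one median.

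Some questions remain open. Outside cases (a)--(c) the exact constant is not determined, although Theorems \ref{T3} and \ref{T4} bracket it when $\gamma_0=0$. The upper bounds use a known error distribution. Corollary \ref{C1} concerns the least favourable data, and identified sets can be narrower for particular data. Theorem \ref{T2} limits how much of that gain a sample can reveal, but its rate is not shown to be attained.

\section*{References}
\begin{small}
\begin{description}
\item Ahlswede, R., and P. G\'acs (1976): ``Spreading of Sets in Product Spaces and Hypercontraction of the Markov Operator,'' \emph{Annals of Probability}, 4.
\item Andrews, D. W. K., and D. Pollard (1994): ``An Introduction to Functional Central Limit Theorems for Dependent Stochastic Processes,'' \emph{International Statistical Review}, 62.
\item Aristodemou, E. (2021): ``Semiparametric Identification in Panel Data Discrete Response Models,'' \emph{Journal of Econometrics}, 220.
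\item Artstein, Z. (1983): ``Distributions of Random Sets and Random Selections,'' \emph{Israel Journal of Mathematics}, 46.
\item Bonhomme, S., K. Jochmans, and M. Weidner (2024): ``A Neyman-Orthogonalization Approach to the Incidental Parameter Problem in Likelihood Models,'' arXiv:2412.10304.
\item Borell, C. (1985): ``Geometric Bounds on the Ornstein--Uhlenbeck Velocity Process,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 70.
\item Botosaru, I., I. Loh, and C. Muris (2026): ``An Adversarial Approach for Models with a Linear-in-Measures Representation: Identification, Computation, and Inference,'' arXiv:2609.32076.
\item Chernozhukov, V., I. Fern\'andez-Val, J. Hahn, and W. Newey (2013): ``Average and Quantile Effects in Nonseparable Panel Models,'' \emph{Econometrica}, 81.
\item Chesher, A., and A. M. Rosen (2017): ``Generalized Instrumental Variable Models,'' \emph{Econometrica}, 85.
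\item Chesher, A., A. M. Rosen, and Y. Zhang (2024): ``Robust Analysis of Short Panels,'' arXiv:2401.06611.
\item Chesher, A., A. M. Rosen, and Y. Zhang (2026): ``The Projection Solution to the Incidental Parameter Problem,'' arXiv:2607.10043.
\item Dhaene, G., and K. Jochmans (2015): ``Split-Panel Jackknife Estimation of Fixed-Effect Models,'' \emph{Review of Economic Studies}, 82.
\item Ehrhard, A. (1983): ``Sym\'etrisation dans l'espace de Gauss,'' \emph{Mathematica Scandinavica}, 53.
\item Eldan, R. (2015): ``A Two-Sided Estimate for the Gaussian Noise Stability Deficit,'' \emph{Inventiones Mathematicae}, 201.
\item Hahn, J., and G. Kuersteiner (2011): ``Bias Reduction for Dynamic Nonlinear Panel Models with Fixed Effects,'' \emph{Econometric Theory}, 27.
\item Hahn, J., and W. Newey (2004): ``Jackknife and Analytical Bias Reduction for Nonlinear Panel Models,'' \emph{Econometrica}, 72.
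\item Huber, P. J. (1964): ``Robust Estimation of a Location Parameter,'' \emph{Annals of Mathematical Statistics}, 35.
\item Huber, P. J., and V. Strassen (1973): ``Minimax Tests and the Neyman--Pearson Lemma for Capacities,'' \emph{Annals of Statistics}, 1.
\item Kaido, H., and Y. Zhang (2019): ``Robust Likelihood Ratio Tests for Incomplete Economic Models,'' arXiv preprint.
\item Khan, S., and E. Tamer (2026): ``Identification in Linear Quantile Panel Models,'' arXiv:2609.10925.
\item Luo, Y., and C. Gao (2024): ``Adaptive Robust Confidence Intervals,'' arXiv preprint.
\item Mossel, E., and J. Neeman (2015): ``Robust Optimality of Gaussian Noise Stability,'' \emph{Journal of the European Mathematical Society}, 17.
\item Neeman, J. (2014): ``A Multidimensional Version of Noise Stability,'' \emph{Electronic Communications in Probability}, 19.
\item Pesaran, M. H., and R. Smith (1995): ``Estimating Long-Run Relationships from Dynamic Heterogeneous Panels,'' \emph{Journal of Econometrics}, 68.
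\item Strassen, V. (1965): ``The Existence of Probability Measures with Given Marginals,'' \emph{Annals of Mathematical Statistics}, 36.
\item van der Vaart, A. W. (1998): \emph{Asymptotic Statistics}. Cambridge University Press.
\end{description}
\end{small}

\appendix

\section{Proof of Lemma \ref{L3}}\label{AA}

Condition on a sequence of regressor paths along which the convergence in B2 holds. Let $c$ range over an arbitrary compact interval. Let $S_T(c)$ be $T^{-1/2}$ times the score at $(\theta_T,c)$, computed from the path that $U$ produces at $(\theta_T,c)$. Let $H_T(c)$ be $T^{-1}$ times the Hessian, computed in the same way.\medskip

\emph{Uniform limits.} Call $t$ a \emph{renewal} if $U_t$ is so large that $Y_t=1$ for all $\theta\in\Theta$, all $c$ in the interval, all regressor values and either lag. Renewals are i.i.d.\ with positive probability. The initial condition has no effect from the first renewal on, so it is asymptotically negligible and may be set to zero.

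The $t$th summands of $S_T$ and $H_T$ are bounded functions, indexed by $(\theta,c)$, of the record of $(z_s,U_s)$ from the last renewal before $t$ up to $t$. If there is no such renewal, the record starts at period $1$. These records form a strong mixing array with geometrically decaying coefficients.

Move $(\theta,c)$ within a ball of radius $\epsilon$. The pair $(Y_{t-1},Y_t)$ changes only if some $U_s$ in the record lies within $O(\epsilon)$ of one of its two thresholds. Summing a geometric series over $s$ shows that this has probability $O(\epsilon)$. Otherwise the summand changes by $O(\epsilon)$. So the ball lies in an $L^2$ bracket of size $O(\sqrt\epsilon)$, uniformly in $t$ and $T$.

Theorem 2.2 of Andrews and Pollard (1994) implies the following. For a geometrically strong mixing triangular array and a uniformly bounded class of functions with polynomially growing $L^2$ bracketing numbers, the empirical process is stochastically equicontinuous in the $L^2$ seminorm. This applies to the summands here.

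Each summand equals a function of the last $r$ periods except with probability exponentially small in $r$. The mean of that function is continuous in the regressors and parameters. The same holds for products of two summands. So by B2 the average means and covariances converge to their stationary values. With the martingale central limit theorem, it follows that $S_T$ converges weakly, in the uniform norm, to a continuous Gaussian process with the covariance function of $s$. Likewise $H_T(c)\to-I(c)$ uniformly in probability.

The matrix $I(c)$ is continuous. It is positive definite because $\Var(Z_0^\ast)$ is, and because $Y_{-1}^\ast(c)$ is nondegenerate given $Z^\ast$.\medskip

\emph{Expansion.} By B1 the log likelihood is concave, and its average Hessian is Lipschitz in the parameters on compact sets, uniformly over the data. So with probability tending to one there is, simultaneously for all $c$ in the interval, a unique maximizer, and
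\begin{equation}\label{expand}
\sqrt T\binom{\hat\theta-\theta_T}{\hat c-c}=I(c)^{-1}S_T(c)+o_p(1)\qquad\text{uniformly in }c .
\end{equation}
Being uniform, (\ref{expand}) holds at $c=C$ whenever $C$ lies in the interval, however $C$ depends on $U$. This gives $\PP[C\in\cC,\text{ not retained}]\to0$.\medskip

\emph{Retained units.} For a retained unit the fitted indices are bounded. The first order condition for $c$ then confines the share of periods with $Y_t=1$ to $[\epsilon_0,1-\epsilon_0]$, for a constant $\epsilon_0>0$. By the law of large numbers for $U$ there is a compact interval such that, with probability tending to one, every $c$ outside it violates this bound.

Apply (\ref{expand}) on that interval. Outside an event of vanishing probability, a retained unit has $\hat\theta-\theta_T=O_p(T^{-1/2})$, and $C$ is within $2T^{-1/4}$ of $\cC$. By equicontinuity,
\[
\pm\sqrt T\lambda'(\hat\theta-\theta_T)\leq\sup_{c\in\cC}\{\pm(\lambda',0)I(c)^{-1}S_T(c)\}+o_p(1).
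\]
For either sign the right side converges in distribution to $\sup_\cC X$. The portmanteau theorem completes the proof. \rule{0.5em}{0.5em}

\section{Proof of Lemma \ref{L4}}\label{AB}

Define $\Psi(p)=K(\Phi^{-1}(p_1),\dots,\Phi^{-1}(p_k))$. This is a copula, so it is continuous on $[0,1]^k$ and equals $\prod_ip_i$ at the vertices. Each $A_i$ can be approximated by events depending on finitely many coordinates in $\cG_i$. So we may assume that $\cH$ is finite dimensional and that $0<\PP[A_i]<1$.

Let subscripts on $K$ and $\Psi$ denote derivatives, and let $\phi_M$ be the density of $N(0,M)$. Then $\sum_jM_{ij}\partial_j\phi_M(y)=-y_i\phi_M(y)$. Also $K_i(a)$ is the integral of $\phi_M(a-y)$ over $\{y\geq0:y_i=0\}$. Hence
\[
\sum_jM_{ij}K_{ij}(a)=-a_iK_i(a).
\]
With $a_i=\Phi^{-1}(p_i)$ it follows that
\[
\Psi_{ij}=\frac{K_{ij}}{\phi(a_i)\phi(a_j)}\quad(i\neq j),\qquad\Psi_{ii}=\frac{K_{ii}+a_iK_i}{\phi(a_i)^2}=-\frac{\sum_{j\neq i}M_{ij}K_{ij}}{\phi(a_i)^2}.
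\]
For $i\neq j$ we have $K_{ij}\geq0$, and (\ref{angle}) implies $M_{ij}\geq0$. So for any $d_i\in\cG_i$, (\ref{angle}) gives
\begin{equation}\label{drift}
\sum_{i,j}\Psi_{ij}\langle d_i,d_j\rangle\leq-\sum_{i<j}M_{ij}K_{ij}\left(\frac{\|d_i\|}{\phi(a_i)}-\frac{\|d_j\|}{\phi(a_j)}\right)^2\leq0 .
\end{equation}

Realize $\xi$ as the value at time $1$ of a standard Brownian motion $W$ in $\cH$. For $u<1$ let $p_i(u)=\PP[A_i|W_u]$. This is a martingale with values in $(0,1)$. It is a smooth function of $u$ and of the projection of $W_u$ on $\cG_i$, so its diffusion coefficient lies in $\cG_i$.

By It\^o's formula and (\ref{drift}), $\Psi(p(u))$ is a bounded local supermartingale, and hence a supermartingale. As $u\to1$, $p_i(u)$ tends almost surely to the indicator of $A_i$. Therefore $\PP[A_1\cap\dots\cap A_k]\leq\Psi(p(0))$. \rule{0.5em}{0.5em}

\end{document}
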